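# Engagement vs. Clickbait: What Engagement-Based Optimization Maximizes at Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Immorlica, Jagadeesan and Lucier showed that recommending the most engaging content can fail to maximize engagement once creators choose between quality and clickbait. We ask what it maximizes instead. Working in their model with costless gaming, we allow any finite distribution of user tolerances. Call the least tolerance needed to accept a piece of content its *clickbait intensity*. With $P$ creators and linear costs, engagement-based optimization maximizes *engagement plus clickbait intensity* among all recommendation policies, up to $O(\log P/P)$. Engagement itself is maximized by ranking on *engagement minus half the intensity*, a rule that requires neither the tolerance distribution nor a measurement of quality. We extend both results to power costs and characterize all smooth objectives that these rankings maximize in large markets. Finally, we compute their large-market performance in closed form. The engagement-maximizing penalty never lowers consumed quality, and the unpenalized ranking attains at least $4/5$ of the optimal engagement.

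## 1 Introduction

A platform that ranks content by engagement also sets the incentives of the people who make that content. Immorlica, Jagadeesan and Lucier [10], henceforth IJL, model this as a game in which creators raise engagement through quality, which is expensive, or through gaming tricks, which users tolerate only up to a point. They exhibit a two-creator instance in which ranking by engagement realizes less engagement than ranking by quality [10, Theorem 7].

So the metric that a platform ranks by need not be the objective that it ends up maximizing. This leaves two questions:

> *Is there an objective for which engagement-based optimization is the best policy at equilibrium? And what should a platform rank by if its objective really is engagement?*

Neither question obviously has an answer that is independent of the audience. Equilibria already take three different forms with two creators and two user types [10, Section 6.4]. We show that both have simple answers when creators are numerous.

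Let $M$ denote engagement, and let $\tau$ be the least user tolerance at which a piece of content is accepted. For linear costs our findings are as follows.

- **The implicit objective.** Ranking by $M$ maximizes $M+\tau$ among all policies, up to an error that vanishes with the number of creators (Theorem 2). The platform thus acts as though it valued clickbait for its own sake. No other weight on $\tau$ has this property, and we identify every smooth objective that does (Theorem 3).
- **The optimal metric.** Ranking by $M-\tau/2$ maximizes engagement in the same sense, for every audience. In large markets this penalty also weakly raises quality and weakly lowers intensity (Theorem 4).
- **The loss from ignoring incentives.** In large markets, ranking by $M$ earns at least $4/5$ of the optimal engagement. It also earns strictly more than IJL's quality-based baseline, so their comparison reverses with enough competition (Theorem 5).

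The proofs do not solve for equilibria. They rest on a property of every symmetric equilibrium: if targeting a user type is a best response at some score, then targeting that type nearly breaks even at every lower score (Lemma 8).

### 1.1 Related Work

**Creator competition and platform design.** The closest work is IJL. They compare three specific metrics and solve the engagement-based game for homogeneous users, and for two creators facing two types or well-separated types. We allow any number of creators and types, and compare against all policies. Other work designs rewards or recommendations for strategic creators [14, 16]. In particular, Chen, Li and Preuss [7] derive an optimal attention allocation by virtual surplus maximization, with private abilities and observable quality. Their creators have no gaming action.

**Contest design.** With one user type the game is a complete-information all-pay auction [1], and the optimality of winner-take-all is familiar. For example, Golrezaei, Hajiaghayi and Shin [9] show that it maximizes consumed quality among rank-based policies under power costs. Valvassori Bolgè [15] optimizes over allocation rules with a continuum of contestants. Effort is one-dimensional in both papers.

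Our upper bound uses Myerson's idea of virtual values [13], which Chawla, Hartline and Sivan [5] adapted to the winning entry of a contest, together with a feasibility bound in the spirit of Border [2]. The new step is to show that a ranking nearly attains this bound when contestants also choose whom to compete for. That step resembles the efficiency of free entry in Butters' advertising model [3], but must hold at all score levels simultaneously. With quality fixed at zero, the choice of audience is a discrete relative of the timing game of Lotker, Patt-Shamir and Tuttle [11].

**Scoring strategic agents.** A designer may gain by committing to a score that differs from her objective. This is known in procurement [6] and in inference from manipulable data [4, 8]. Here the optimal distortion is explicit and does not depend on the distribution of types.

## 2 Model

### 2.1 Content, users, and engagement

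There are $P\ge2$ creators. Each chooses a quality $q\ge0$ and an amount of gaming $g\ge0$, and pays $q^k$ for a fixed $k\ge1$. Engagement is $M=q+g$. A user of type $t>0$ *accepts* the content if her utility $1+q-g/t$ is nonnegative.

Define the *clickbait intensity* $\tau=g/(1+q)$. We use $w=(q,\tau)$ as coordinates throughout. Type $t$ accepts $w$ exactly when $\tau\le t$, and
$$M(q,\tau)=\tau+(1+\tau)q .$$

An *audience* consists of types $0<t_1<\dots<t_N$ with probabilities $p_i>0$. We write $s_i=\sum_{j\ge i}p_j$.

The case $k=1$ with equal probabilities is IJL's Example 1 with baseline utility $1$ and costless gaming, the setting of their Theorem 7. Their watch-time example with costless gaming has the same acceptance sets and shifts $M$ by a constant.

### 2.2 Policies and equilibria

A *policy* observes the $P$ pieces of content and the user's type, and recommends one piece or none. It may randomize and may depend on both coordinates of each piece. A creator earns $1$ when her content is recommended and accepted, in which case we call it *consumed*. *Equilibrium* always means symmetric mixed Nash equilibrium.

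An *objective* is a continuous function $O(q,\tau)$. Given a policy and an equilibrium, $\mathrm{Val}(O)$ is the expected value of $O$ at the consumed content, counting $0$ when nothing is consumed. Let $\mathrm{OPT}_P(O)$ be the supremum of $\mathrm{Val}(O)$ over all policies and all their equilibria. Only content in $[0,1]\times[0,t_N]$ is consumed in any equilibrium.

A *metric* is a continuously differentiable function $R(q,\tau)\ge0$ that has positive partial derivatives and tends to infinity with $q$. *Ranking by $R$* recommends the content of highest score $R$ among those the user accepts, with uniform tie-breaking. Our main examples are
$$M_\beta=M-\beta\tau,\qquad 0\le\beta<1 .$$
Ranking by $M_0$ is IJL's engagement-based optimization.

The penalty uses no information beyond engagement and acceptance. The platform may replace $\tau$ in the penalty by the lowest type that accepts the content, and this leaves the equilibria unchanged (Appendix B.1).

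### 2.3 Equilibrium existence

**Proposition 1.** *Ranking by any metric has an equilibrium.*

Like the corresponding result of IJL, this follows from Reny's theorem [12]. The proof is in Appendix A.

## 3 The objective that a ranking maximizes

### 3.1 Optimality among all policies

**Theorem 2.** *Let $\beta\in[0,1)$ and $\lambda=\frac{1-(k+1)\beta}{k}$. For every audience, every $P\ge2$, and every equilibrium of ranking by $M_\beta$,*
$$\mathrm{Val}(M+\lambda\tau)\ \ge\ \mathrm{OPT}_P(M+\lambda\tau)-(1+t_N)\left(\frac{4(1+\ln P)}{P-1}+\frac{6}{P^{1/k}}\right).$$
*In particular, up to this error, ranking by $M$ maximizes $M+\tau/k$, and ranking by $M-\tau/(k+1)$ maximizes $M$.*

The error does not depend on the number of types, their spacing, or their probabilities.

*Proof sketch.* The platform pays for content with exposure. Content of cost $\xi$ needs exposure $\xi$ to be worth producing, and then contributes $\xi\cdot O$ to the objective. The marginal contribution of exposure is therefore the *virtual value*
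$$V_O=\frac{\partial}{\partial \xi}\Big(\xi\, O(\xi^{1/k},\tau)\Big)=O+\frac qk\,\partial_qO .$$
For $O=M+\lambda\tau$, this is a multiple of $M_\beta$. Section 5 shows that, under this ranking, competition also spreads creators across user types almost optimally. The full proof is in Appendix C.

The virtual value explains the sign of the correction. Engagement has a free part $\tau$ and a costly part $(1+\tau)q$, and only the costly part grows when exposure grows. Ranking by $M$ gives the two parts equal weight, so it overweights the free one.

### 3.2 Characterization of all implicit objectives

Say that a ranking *maximizes $O$ in large markets* if $\mathrm{OPT}_P(O)-\mathrm{Val}(O)\to0$ as $P\to\infty$, for every audience and every sequence of its equilibria.

**Theorem 3.** *Let $O$ be twice continuously differentiable and let $\beta\in[0,1)$. Ranking by $M_\beta$ maximizes $O$ in large markets if and only if there is a nonnegative, nondecreasing function $\psi$ with*
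$$V_O=\psi\circ M_\beta\quad\text{on }[0,1]\times[0,\infty).$$

Hence the pairing of $\beta$ with $\lambda$ in Theorem 2 is the only one possible. For $k=1$, the smooth objectives maximized by engagement-based optimization are exactly the averages
$$O=\frac1{M-\tau}\int_\tau^M\psi(m)\,dm$$
of nonnegative, nondecreasing functions $\psi$. The interval runs from the engagement that the content's intensity would earn at zero quality to its actual engagement. Neither engagement nor quality has this form. The proof is in Appendix C.

## 4 Performance at equilibrium

We now fix the audience and let $P\to\infty$. Proofs are in Appendix D.

### 4.1 Quality and clickbait intensity

Let $X,Y$ be independent and uniform on $[0,1]$. For each $i$ with $s_i>Y$, put
$$Q_i=\big(X(s_i-Y)\big)^{1/k}.$$
Let $(Q,T)$ be the pair $(Q_i,t_i)$ with the largest value of $M_\beta$. It is almost surely unique.

**Theorem 4.** *Along every sequence of equilibria of ranking by $M_\beta$,*
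$$\mathrm{Val}(\tau)\to\mathbb E[T],\qquad \mathrm{Val}(q)\to\tfrac{k+1}k\,\mathbb E[Q],\qquad \mathrm{Val}(M)\to\mathbb E\big[T+\tfrac{k+1}k(1+T)Q\big].$$
*The limiting intensity is nonincreasing in $\beta$, and the limiting quality is nondecreasing in $\beta$.*

Moving from $\beta=0$ to $\beta=1/(k+1)$ therefore weakly improves engagement, quality and intensity together, for every audience.

### 4.2 Realized engagement

For $b\ge0$, define
$$\Pi(b)=\mathbb E\max_{i:\,s_i>Y}\Big[t_i+b(1+t_i)(s_i-Y)^{1/k}\Big].$$
IJL's *investment-based* baseline ranks by $q$ and is evaluated at its equilibrium without gaming.

**Theorem 5.** *Under engagement-based optimization, $\mathrm{Val}(M)\to\Pi(1)$, whereas*
$$\mathrm{OPT}_P(M)\to\mathbb E\,\Pi\big(\tfrac{k+1}kX^{1/k}\big)\le\Big(1+\frac{k^k}{(k+1)^{k+1}}\Big)\Pi(1)\le\tfrac54\Pi(1).$$
*The engagement of the investment-based baseline tends to $k/(k+1)$, which is strictly less than $\Pi(1)$.*

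**Example.** Take $k=1$ and the equally likely types $1+t_i=(1+\epsilon)(1+1/N)^{i-1}$ used in [10, Theorem 7]. Let $P\to\infty$, then $N\to\infty$ and $\epsilon\to0$. The limits are:

| Ranking | Engagement | Quality | Intensity |
|---|---|---|---|
| $M$ | $0.718$ | $0$ | $0.718$ |
| $M-\tau/2$ | $0.785$ | $0.202$ | $0.523$ |
| $q$ | $0.5$ | $0.5$ | $0$ |

Engagement-based optimization produces no quality on this audience. The penalty raises engagement by about 9% and recovers about 40% of the baseline's quality.

## 5 Equilibrium structure for regular metrics

The results above follow from one theorem about general metrics. For a metric $R$, let
$$c(z,\tau)=\min\{q^k: q\ge 0,\ R(q,\tau)\ge z\},\qquad c_i(z)=c(z,t_i).$$
Thus $c_i(z)$ is the least cost of reaching score $z$ with content that type $t_i$ accepts. Each $c_i$ is nondecreasing and locally Lipschitz, and $c_1\ge\dots\ge c_N$.

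**Definition.** A metric is *regular* for an audience if, for almost every $z$, there is a nondecreasing concave function $\eta$ on $[0,1]$ with $\eta(0)=0$ such that $c_i'(z)=\eta(c_i(z))$ whenever $0<c_i(z)\le1$. The function $\eta$ may jump at $0$.

Regularity is preserved by composing $R$ with a continuously differentiable function of positive derivative, since this multiplies all the $c_i'$ at a given score by one factor.

For $a,b>0$, the metric $R_{a,b}=\tau+aq+b\tau q$ is regular for every audience. Indeed, $R_{a,b}+a/b=(\tau+a/b)(1+bq)$, so wherever $c_i>0$,
$$c_i'=\frac{k\,\big(c_i+c_i^{1-1/k}/b\big)}{z+a/b}.$$
In particular $M_\beta=(1-\beta)R_{b,b}$, with $b=1/(1-\beta)$, is regular.

Define
$$\bar R(q,\tau)=\int_0^1R(x^{1/k}q,\tau)\,dx,\qquad \mathcal I(R)=\mathbb E\max_{i:\,s_i>Y}R(Q_i,t_i).$$
Averaging inverts the virtual value: $\overline{V_O}=O$.

**Theorem 6.** *Let $R$ be regular for the audience. Put $H=R(1,t_N)$, and let $L$ be the maximum of $\partial_qR$ on $[0,1]\times[0,t_N]$. Every equilibrium of ranking by $R$ satisfies*
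$$\mathrm{Val}(\bar R)\ge\mathrm{OPT}_P(\bar R)-H\,\frac{1+\ln P}{P-1}-\frac{3L}{P^{1/k}}.$$
*Both $\mathrm{Val}(\bar R)$ and $\mathrm{OPT}_P(\bar R)$ tend to $\mathcal I(R)$ as $P\to\infty$.*

The proof uses two lemmas. Write $n=P-1$. Content has *class $i$* if $t_i$ is the lowest type that accepts it. For a mixed strategy $\mu$, let $F_i(z)$ and $m_i(z)$ be the masses of class-$i$ content with score at most $z$ and above $z$, respectively. Put
$$G_j(z)=1-\sum_{i\le j}m_i(z),\qquad \Phi_i(z)=\sum_{j\ge i}p_j\,G_j(z)^n .$$
In the absence of ties, $\Phi_i(z)$ is the probability that class-$i$ content with score $z$ is consumed.

**Lemma 7.** *Let $\mu$ be an equilibrium of ranking by a metric, with payoff $u$.*

1. *$\Phi_i\le u+c_i$, with equality on the support of $F_i$.*
2. *Each $F_i$ is absolutely continuous and vanishes wherever $c_i=0$.*
3. *Almost surely $\tau\in\{t_1,\dots,t_N\}$.*
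4. *$u\ge0$ and $u+\mathbb E_\mu[q^k]\le1/P$.*

**Lemma 8.** *Suppose in addition that the metric is regular. If $m_i(z)>0$, then $\Phi_i(z)\ge c_i(z)-1/n$.*

Lemma 8 constrains payoffs away from the support, where the equilibrium conditions give only an upper bound. It implies that the creators scoring above $z$ are spread over classes almost as a planner would spread them, if her only aim were to deliver score $z$ net of its cost. Integrating over $z$ gives Theorem 6. The proofs are in Appendix B.

## 6 Discussion

With many creators, engagement-based optimization is an optimal policy for an objective that rewards clickbait beyond the engagement it brings. A platform that cares only about engagement therefore has its own reason to penalize clickbait. The right penalty depends on the elasticity of production costs and not on the audience.

Our results have three limits. They concern symmetric equilibria. The error bounds are informative only for large $P$, and we do not claim that they or the constant $4/5$ are tight. Finally, gaming is costless, as in IJL's equilibrium characterizations for heterogeneous users. Whether an audience-independent objective exists when gaming is costly remains open.

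## A Proofs for Section 2

**Proof of Proposition 1.** Every action is weakly dominated by one in $[0,2]\times\{t_1,\dots,t_N\}$, so we restrict the game to this compact set. By [12, Corollary 5.3], a symmetric compact game has a symmetric mixed equilibrium if two conditions hold:

- The common payoff when all play $\mu$ is upper semicontinuous in $\mu$.
- Any payoff attainable against $\mu$ can be secured, up to an arbitrarily small loss, by a single strategy against all $\mu'$ near $\mu$.

The common payoff is $\frac1P\sum_jp_j\big(1-\mu(\tau>t_j)^P\big)-\mathbb E_\mu[q^k]$, which is continuous on the restricted game.

For the second condition it suffices to consider an action $(q,t_i)$ with $q\le1$. For $q'\in(q,2]$, the action $(q',t_i)$ earns against $\mu'$ at least
$$\sum_{j\ge i}p_j\,\mu'\big(R<R(q',t_i)\text{ or }\tau>t_j\big)^{P-1}-(q')^k .$$
This is lower semicontinuous in $\mu'$ because the sets are open. At $\mu'=\mu$ it is at least the payoff of $(q,t_i)$ minus $(q')^k-q^k$. ∎

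## B Proofs for Section 5

### B.1 Proof of Lemma 7

Zero quality is free and at most one creator is paid, which gives (4). Content that nobody accepts has mass zero. Otherwise $u\le0$, while $(0,t_1)$ would earn a positive payoff.

Suppose $F_i$ has an atom of mass $a$. Take a best response in the atom and raise $q$ slightly at fixed $\tau$. This gains at least $p_ia^n(1-1/P)$ at arbitrarily small cost, a contradiction. So each $F_i$ is continuous and ties have probability zero.

The content $(c_i(z)^{1/k},t_i)$ has class $i$ and score at least $z$, so $\Phi_i(z)\le u+c_i(z)$. For $\mu$-almost every class-$i$ content, with score $z$, we have $\Phi_i(z)=u+q^k$ and $q^k\ge c_i(z)$. Hence $q^k=c_i(z)$, and (1) follows by continuity.

Let $z<z'$ with $F_i(z)<F_i(z')$. Let $z_0$ be the least support point of $F_i$ in $[z,z']$, so that $F_i(z_0)=F_i(z)$. The function $G_i-F_i$ is nonnegative and nondecreasing. Convexity of $x\mapsto x^n$ and (1) therefore give
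$$p_i\big(F_i(z')^n-F_i(z)^n\big)\le p_i\big(G_i(z')^n-G_i(z_0)^n\big)\le\Phi_i(z')-\Phi_i(z_0)\le c_i(z')-c_i(z).$$
So $F_i^n$ is monotone and locally Lipschitz, and its $n$-th root is absolutely continuous. Letting $z\to-\infty$ gives $p_iF_i^n\le c_i$. This proves (2).

By (2), almost every class-$i$ content has $q^k=c_i(z)>0$. Then $R(q,t_i)=z=R(q,\tau)$, so $\tau=t_i$. This proves (3). ∎

The same proof applies when class-$i$ content is scored by $M-\beta t_i$. This score increases in $q$ and $\tau$ within each class and equals $M_\beta$ at $\tau=t_i$. Under either score, equilibria use only intensities in $\{t_1,\dots,t_N\}$, and only deviations to these intensities need checking. The two scores thus have the same equilibria, as claimed in Section 2.2.

### B.2 Proof of Lemma 8

Let $D=c_i-\Phi_i$, which is locally absolutely continuous. We claim that for almost every $z$,
$$c_i(z)\le1\ \text{ and }\ D(z)>1/n\quad\Longrightarrow\quad D'(z)\ge0. \tag{1}$$

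Fix a $z$ at which all $F_j$ and $c_j$ are differentiable, regularity holds, and $z\ne R(0,t_j)$ for every $j$. We suppress the argument $z$.

Call $j$ *active* if $F_j'>0$. For active $j$, Lemma 7 shows that $0<c_j\le1$ and that $\Phi_j-c_j$ attains its maximum $u$ at $z$. Hence
$$\Phi_j\ge c_j,\qquad \Phi_j'=c_j'=\eta(c_j). \tag{2}$$
Declare $N+1$ active, with $\Phi_{N+1}=c_{N+1}=0$, so that (2) holds for it too.

Assume the hypothesis of (1). Then $i$ is inactive and $c_i'=\eta(c_i)$. Let $l$ be the least active index above $i$.

*Case 1: no index below $i$ is active.* Then $G_j'=0$ for $j<l$, so $\Phi_i'=\Phi_l'=\eta(c_l)\le\eta(c_i)$.

*Case 2: $h$ is the largest active index below $i$.* Put
$$A=\sum_{h\le j<i}p_jG_j^{n-1},\qquad B=\sum_{i\le j<l}p_jG_j^{n-1}.$$
We have $G_j'=G_h'$ for $h\le j<l$. Therefore $\Phi_h'-\Phi_i'=nG_h'A$ and $\Phi_i'-\Phi_l'=nG_h'B$.

On $[0,1]$ we have $x^n\le x^{n-1}\le x^n+1/n$. Together with (2) and $D>1/n$, this gives
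$$A\ge\Phi_h-\Phi_i>c_h-c_i\ge0,\qquad B\le\Phi_i-\Phi_l+1/n\le c_i-c_l .$$
Thus $B(c_h-c_i)\le A(c_i-c_l)$. By concavity and monotonicity of $\eta$,
$$\Phi_i'=\frac{B\,\eta(c_h)+A\,\eta(c_l)}{A+B}\le\eta\Big(\frac{Bc_h+Ac_l}{A+B}\Big)\le\eta(c_i).$$
This proves (1).

Now take any $z$ with $m_i(z)>0$. There is a support point $v>z$ of $F_i$, at which $D(v)\le0$ and $c_i(v)\le1$. If $D(z)>1/n$, let $z'$ be the first point of $(z,v)$ with $D(z')=1/n$. By (1), $D$ is nondecreasing on $[z,z']$, a contradiction. ∎

### B.3 Proof of Theorem 6

Set $G_0=1$ and $G_{N+1}=s_{N+1}=c_{N+1}=\Phi_{N+1}=0$. For any mixed strategy and any $z\ge0$, define
$$J(z)=\sum_{j\le N}p_j\big(1-G_j(z)^P\big)-P\sum_{i\le N}c_i(z)\,m_i(z).$$
Define also the following quantities, which do not depend on the strategy:
$$\Gamma_z(x)=\max_{1\le i\le N+1}\big(s_ix-c_i(z)\big),\qquad S(z)=P\int_0^1\Gamma_z(r^n)\,dr .$$
We have $0\le\Gamma_z(x)\le x$ for $x\in[0,1]$, and $S(z)=0$ for $z\ge H$. Since $m_i=G_{i-1}-G_i$, summation by parts gives
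$$J(z)=P\sum_{i=1}^{N+1}\int_{G_i}^{G_{i-1}}\big(s_ir^n-c_i\big)\,dr\le S(z). \tag{3}$$
Finally, Fubini's theorem gives, for any $w=(q,\tau)$,
$$q^k\big(R(w)-\bar R(w)\big)=\int_0^{q^k}\big(R(w)-R(\xi^{1/k},\tau)\big)\,d\xi=\int_0^{R(w)}c(z,\tau)\,dz. \tag{4}$$

**Upper bound for every policy.** Take any policy with an equilibrium $\nu$. Let $W(w)$ be the probability that $w$ is consumed, averaged over the creator who submits it. Then
$$\mathrm{Val}(\bar R)=\mathrm{Val}(R)-P\int W\,(R-\bar R)\,d\nu. \tag{5}$$
Type $t_j$ can consume a score above $z$ only if some content that she accepts has such a score. Hence
$$\mathrm{Val}(R)\le\int_0^\infty\sum_jp_j(1-G_j^P)\,dz .$$
Payoffs are nonnegative, so $W\ge q^k$ almost surely. Class-$i$ content also has $c(z,\tau)\ge c_i(z)$. By (4), the term subtracted in (5) is therefore at least $P\int_0^\infty\sum_ic_im_i\,dz$. So $\mathrm{Val}(\bar R)\le\int_0^\infty J\,dz$, and (3) yields
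$$\mathrm{OPT}_P(\bar R)\le\int_0^HS(z)\,dz. \tag{6}$$

**Lower bound for ranking by $R$.** Let $\mu$ be an equilibrium of this ranking, and put $\Delta=\mathbb E_\mu[R(q,\tau)-R(0,\tau)]$. Lemma 7(4) and Jensen's inequality give $\Delta\le LP^{-1/k}$.

The bound on $\mathrm{Val}(R)$ is now an equality. Almost surely $W=u+q^k$, and class-$i$ content has $\tau=t_i$. So (4) and (5) give
$$\mathrm{Val}(\bar R)=\int_0^HJ\,dz-Pu\,\mathbb E_\mu[R-\bar R]\ge\int_0^HJ\,dz-\Delta. \tag{7}$$

Fix $z$ and $r\in[G_i,G_{i-1}]$. The number $r^n-G_j^n$ is nonnegative for $j\ge i$ and nonpositive for $j<i$. Thus
$$s_ir^n-\Phi_i=\max_{1\le l\le N+1}\big(s_lr^n-\Phi_l\big)\ge\Gamma_z(r^n)-\min(1/P,\,r^n).$$
The inequality holds because the maximum is at least $\Gamma_z(r^n)-u$, by Lemma 7(1), and is also nonnegative.

With $\rho=P^{-1/n}$, we have
$$P\int_0^1\min(1/P,r^n)\,dr=\rho^P+1-\rho\le\frac{1+\ln P}{n}.$$
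Adding and subtracting $\Phi_i$ in (3) now gives
$$J(z)\ge S(z)-\frac{1+\ln P}n-P\sum_{i\le N}m_i\,(c_i-\Phi_i).$$
By Lemma 8, the last term subtracted is at most $\frac Pn\sum_im_i(z)\mathbf 1[c_i(z)>0]$. Its integral over $z$ is at most $\frac Pn\Delta\le2\Delta$. Combining this with (7),
$$\mathrm{Val}(\bar R)\ge\int_0^HS\,dz-H\,\frac{1+\ln P}{n}-3LP^{-1/k}.$$
Together with (6), this proves the inequality in the theorem.

**The limit.** Substituting $x=r^n$ and using dominated convergence,
$$\int_0^HS\,dz=\frac Pn\int_0^H\!\!\int_0^1\frac{\Gamma_z(x)}{x}\,x^{1/n}\,dx\,dz\ \longrightarrow\ \int_0^H\!\!\int_0^1\frac{\Gamma_z(x)}x\,dx\,dz .$$
Here $\Gamma_z(x)/x$ is the probability that $c_i(z)<x(s_i-Y)$ for some $i$. Equivalently, it is the probability, given $X=x$, that $\max_{i:s_i>Y}R(Q_i,t_i)>z$. The limit is therefore $\mathcal I(R)$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 2

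The metric $M_\beta=(1-\beta)\tau+(1+\tau)q$ is regular, with $H\le2(1+t_N)$ and $L=1+t_N$. Its average is
$$\overline{M_\beta}=(1-\beta)\tau+\tfrac k{k+1}(1+\tau)q=\tfrac k{k+1}(M+\lambda\tau).$$
Apply Theorem 6 and multiply by $(k+1)/k\le2$. ∎

### C.2 Proof of Theorem 3

Write $V=V_O$. If $V=\psi\circ M_\beta$ on $[0,1]\times[0,\infty)$, then $\psi(m)=V(0,m/(1-\beta))$, so $\psi$ is continuously differentiable.

**Sufficiency.** For $\delta>0$, the function $R=\psi\circ M_\beta+\delta M_\beta$ is a regular metric that induces the same ranking as $M_\beta$. For $q\le1$ we have $\bar R=O+\delta\overline{M_\beta}$. Apply Theorem 6 and let $\delta\to0$.

**Necessity.** Assume that the ranking maximizes $O$ in large markets.

*Step 1: $V$ is a function of $M_\beta$.* Suppose that $(q_1,t_1)$ and $(q_2,t_2)$ have the same $M_\beta$ but different $V$, where $0<t_1<t_2$ and $0<q_2<q_1<1$. Choose $x_0\in(q_1^k,1)$ and set
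$$y_0=1-q_1^k/x_0,\qquad s_2=y_0+q_2^k/x_0\in(y_0,1).$$
Consider the audience $t_1,t_2$ with probabilities $1-s_2,s_2$. At $(X,Y)=(x_0,y_0)$ we have $Q_i=q_i$.

Let $\tilde V$ be continuously differentiable, compactly supported, and equal to $V$ on $[0,1]\times[0,t_2]$. For small $\delta\ge0$, the function $R_\delta=1+M_\beta+\delta\tilde V$ is a metric. We check that it is regular.

Only scores with $0<c_2<c_1\le1$ need attention, since otherwise a linear $\eta$ works. Put $a_i=c_i^{1/k}$ and $d_i=\partial_qR_\delta(a_i,t_i)=1+t_i+O(\delta)$. Then $c_i'=ka_i^{k-1}/d_i$, so $c_2'<c_1'$. Equality of the two scores gives
$$a_1d_1-a_2d_2=(1-\beta)(t_2-t_1)+O(\delta)>0,$$
so $c_1'/c_1<c_2'/c_2$. We may thus take $\eta$ to interpolate linearly between $(0,0)$, $(c_2,c_2')$ and $(c_1,c_1')$, and to be constant afterwards. The estimates are uniform in the score, so $R_\delta$ is regular for all $\delta$ in some interval $[0,\delta_0]$ with $\delta_0>0$.

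Ranking by $M_\beta$ maximizes $\bar R_0$ in large markets by Theorem 6, and it maximizes $O$ by assumption. Since $\mathrm{OPT}_P$ is subadditive, on this audience it asymptotically maximizes $\bar R_\delta=\bar R_0+\delta O$ as well. Along a fixed sequence of its equilibria, Theorem 6 therefore gives
$$\mathcal I(R_\delta)=\lim_P\mathrm{OPT}_P(\bar R_\delta)=\lim_P\mathrm{Val}(\bar R_0+\delta O).$$
In particular, $\mathcal I(R_\delta)$ is affine on $[0,\delta_0]$.

On the other hand, $\mathcal I(R_\delta)$ is the expectation of a maximum of affine functions of $\delta$. Near $(x_0,y_0)$, write
$$R_\delta(Q_1,t_1)-R_\delta(Q_2,t_2)=D_0+\delta D_1 .$$
Here $D_1(x_0,y_0)\neq0$, and
$$D_0(x,y_0)=(1-\beta)(t_2-t_1)\big((x/x_0)^{1/k}-1\big)$$
changes sign at $x_0$. So on a nonempty open set of $(X,Y)$, the maximum has a kink inside $(0,\delta_0)$. Its expectation is then not affine, a contradiction.

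By continuity, $V$ is constant on each level set of $M_\beta$ in $[0,1]\times[0,\infty)$. Hence $V=\psi\circ M_\beta$ there, for some $\psi$.

*Step 2: $\psi$ is nonnegative.* Take a single type $t$. Choosing $\tau=t$ and cost $r^n$, with $r$ uniform on $[0,1]$, is an equilibrium of the ranking. Indeed, every content is consumed with probability at most its cost, with equality on the support. The value of this equilibrium is $P\int_0^1K(r^n)\,dr$, where
$$K(\xi)=\xi\,O(\xi^{1/k},t),\qquad K'(\xi)=\psi\big((1-\beta)t+(1+t)\xi^{1/k}\big).$$

If $\psi$ is negative somewhere, we can choose $t>0$ and $\xi_0\in(0,1)$ with $K<0$ on $(0,\xi_0]$. Let the policy ignore content of cost at most $\xi_0$, and move that part of the strategy to $q=0$. This is again an equilibrium, for the same reason. The gain in value tends to $-\int_0^{\xi_0}K(\xi)\,d\xi/\xi>0$, a contradiction.

*Step 3: $\psi$ is nondecreasing.* Otherwise $\psi'(m)<0$ for some $m>0$. Choose $t$ with $(1-\beta)t$ slightly below $m$. Then $K$ is strictly concave on some interval $[\xi_1,\xi_2]\subset(0,1)$.

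Let $\xi_P=\mathbb E[r^n\mid r^n\in[\xi_1,\xi_2]]$. Move all costs in this interval to $\xi_P$, and let the policy ignore every other cost in the interval. Uniform tie-breaking makes the pooled content win with probability $\xi_P$, so this is an equilibrium. The gain in value tends to
$$K(\bar\xi)\ln\frac{\xi_2}{\xi_1}-\int_{\xi_1}^{\xi_2}K(\xi)\,\frac{d\xi}\xi,\qquad\text{where }\ \bar\xi=\frac{\xi_2-\xi_1}{\ln(\xi_2/\xi_1)}.$$
This is positive by Jensen's inequality, a contradiction. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4

Let $b_0=1/(1-\beta)$. Given $Y$, the scores $t_i+b_0(1+t_i)Q_i$ are affine in $X^{1/k}$ with distinct intercepts. So the maximizer $(Q,T)$ is almost surely unique. By dominated convergence, the function
$$(a,b)\mapsto\mathcal I(R_{a,b})=\mathbb E\max_{i:s_i>Y}\,(t_i+aQ_i+bt_iQ_i)$$
is differentiable at $(b_0,b_0)$, with gradient $(\mathbb E[Q],\mathbb E[TQ])$.

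Let $(v_0,v_1,v_2)$ be any limit point of the bounded sequence $(\mathrm{Val}(\tau),\mathrm{Val}(q),\mathrm{Val}(\tau q))$. We have $\bar R_{a,b}=\tau+\frac k{k+1}(aq+b\tau q)$. Theorem 6 therefore gives
$$v_0+\tfrac k{k+1}(av_1+bv_2)\le\mathcal I(R_{a,b})\qquad\text{for all }a,b>0,$$
with equality at $(b_0,b_0)$. The left side is thus the tangent plane at that point, so
$$v_1=\tfrac{k+1}k\,\mathbb E[Q],\qquad v_2=\tfrac{k+1}k\,\mathbb E[TQ],\qquad v_0=\mathbb E[T].$$
The three limits follow, since $M=\tau+q+\tau q$.

For monotonicity, fix $(X,Y)$. As $b_0$ grows, the highest of the lines $t_i+b_0(1+t_i)Q_i$ has nondecreasing slope and nonincreasing intercept. So $T$ is nonincreasing in $\beta$. Since $Q_i$ decreases in $i$, it follows that $Q$ is nondecreasing in $\beta$. ∎

### D.2 Proof of Theorem 5

Put
$$\Lambda(b)=\mathcal I(R_{b,b})=\mathbb E\,\Pi(bX^{1/k})=kb^{-k}\int_0^by^{k-1}\Pi(y)\,dy,$$
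so that $b\Lambda'(b)=k(\Pi(b)-\Lambda(b))$. For $\beta=0$, the previous proof gives $\Lambda(1)=\mathbb E[T+(1+T)Q]$ and $\Lambda'(1)=\mathbb E[(1+T)Q]$. By Theorem 4, the limiting engagement is $\Lambda(1)+\Lambda'(1)/k=\Pi(1)$.

Let $b_*=(k+1)/k$. Then $\bar R_{b_*,b_*}=M$, so Theorem 6 gives $\mathrm{OPT}_P(M)\to\Lambda(b_*)$. The definition of $\Pi$ shows that $\Pi(b)\le\max(1,b)\,\Pi(1)$. Since $\mathbb E[b_*X^{1/k}]=1$,
$$\mathbb E\max(1,b_*X^{1/k})=1+\mathbb E(1-b_*X^{1/k})_+=1+\frac{b_*^{-k}}{k+1}\le\frac54,$$
where the last step uses $b_*^k\ge2$.

In the investment-based baseline, $\tau=0$ and the cost is $r^n$ for uniform $r$ [10, Theorem 12]. Its engagement is $P\int_0^1r^{n+n/k}\,dr$, which tends to $k/(k+1)$. Taking $i=1$ in the definition of $\Pi$ gives $\Pi(1)\ge t_1+(1+t_1)\frac k{k+1}>\frac k{k+1}$. ∎

### D.3 Calculations for the example

In the limit, $1+t_i-e^{1-s_i}\to0$ uniformly in $i$. With $b=1/(1-\beta)$, the maximization defining $(Q,T)$ becomes that of $e^{1-s}(1+bX(s-Y))$ over $s\in[Y,1]$. Its unique solution is
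$$s-Y=\min\big\{(1-1/(bX))_+,\ 1-Y\big\},$$
so the discrete maximizers converge to it.

For $b=1$ we get $s=Y$. Quality is then $0$, and engagement and intensity both equal $e-2$.

For $b=2$, quality is
$$2\,\mathbb E[X(s-Y)]=\int_{1/2}^1\Big(x-\frac1{4x}\Big)dx=\frac38-\frac{\ln2}4\approx0.202 .$$
The same maximization with $X=1$ gives
$$\Pi(b)=\begin{cases}e-2,& b\le1,\\[2pt] b(e^{1/b}-1)+\tfrac12(b-1/b)-1,& b\ge1.\end{cases}$$
Engagement at $b=2$ is $\Lambda(2)=\frac12\int_0^2\Pi\approx0.785$, and intensity is $\Lambda(2)-2\Lambda'(2)=2\Lambda(2)-\Pi(2)\approx0.523$.
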